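# Flatness Is Input Robustness, up to Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation of the input of a neural network can always be imitated by a perturbation of its weights. This identity underlies the theory of relative flatness of Petzka et al. We prove a converse. Every ReLU network of size $P$ can be rewritten as a ReLU network of size about $P^{1+\varepsilon}$ that computes exactly the same function on the input cube. In the new network, every simultaneous perturbation of all weight matrices, of relative operator norm $\delta$, acts like a perturbation of input and output of size about $\delta$. The hidden factors are polynomial in the depth, the bit range and $\log P$. Flatness at a finite radius, even in the worst case and in all layers at once, therefore says no more about the computed function than adversarial robustness does. As a consequence, we determine how many samples flat minima need in order to generalize on a $d$-dimensional distribution with locally constant labels: the threshold is $P/(\delta^2d)$, up to a factor $P^{\varepsilon}$.

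## 1 Introduction

Generalization is a property of the function that a network computes, whereas flatness is a property of its parameters. Dinh et al. [9] exploited this mismatch by rescaling layers, which changes the loss Hessian and preserves the function. Petzka et al. [20] responded with *feature robustness* and its second-order approximation, *relative flatness*. Both are invariant under such rescalings. They left open how further symmetries of neural networks affect flatness. The question matters because flatness can guarantee generalization only through what it implies about the function. We answer it for a very wide notion of reparameterization, in which a network may be replaced by any network of nearly the same size that computes the same function.

The starting point is the key identity of [20],
$$g\big(W(h+Ah)\big)=g\big((W+WA)h\big).\tag{1}$$
In the first layer, it shows that a network which tolerates weight perturbations also tolerates input perturbations. One would expect flatness of the hidden layers to impose many further restrictions. For example, it seems to exclude computations that depend on a few neurons or on delicate cancellations. We show that it excludes essentially nothing. Every network $f$ has an equivalent network $F$ such that, for every relative $\delta$-perturbation $\tilde F$ of all layers and every input $x$,
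$$\tilde F(x)\approx f(x')\qquad\text{for some }x'\text{ with }\|x'-x\|\lesssim\delta\sqrt d .\tag{2}$$
The network $F$ does not depend on the data. It is flat wherever $f$ is robust, at training and test points alike.

Duplicating neurons does not achieve (2), since a perturbation can act coherently on all copies. Nor can we round the input and apply digital fault tolerance. A continuous map must pass between the discrete codewords, and a perturbation can steer it there. We therefore compute with real numbers throughout. The main step is an encoder that produces a valid real codeword while the encoder itself is being perturbed. Related work is discussed in Appendix A.

Our analysis has some limitations. We treat networks with one bounded output on the cube $[-1,1]^d$. The losses in (2) are polynomial in the depth and the bit range, and $F$ is deeper than $f$. We study finite perturbations, which are what enters the decomposition of the generalization gap in [20], and make no claim about the Hessian of $F$. We also do not claim that training finds $F$.

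**Contribution.** We prove (i) a converse to (1) for all layers at once, with nearly linear overhead in size; (ii) that the best worst-case flatness attainable by reparameterization equals the adversarial risk, up to the above losses; and (iii) nearly matching upper and lower bounds on the sample size at which flat minima generalize.

## 2 Perturbations of the Weights

Let $\mathcal X=[-1,1]^d$, and let $\|\cdot\|$ denote the Euclidean or operator norm. We write $\sigma(v)=\max(v,0)$, $\mathrm{cl}_r(v)=\max(-r,\min(r,v))$ and $\mathrm{cl}=\mathrm{cl}_1$. A ReLU network of depth $L$ computes
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l),\qquad f(x)=W_Lh_{L-1}+b_L\in\mathbb R .$$
Its *size* $P$ is the total number of inputs, neurons and nonzero weights. If all parameters are at most $2^\beta$ in absolute value, for an integer $\beta\ge1$, we put
$$\lambda=L+\beta+\log_2P .$$

**Definition 1.** A *$\delta$-perturbation* of a network replaces every $W_l$ by $W_l+E_l$, where $\|E_l\|\le\delta\|W_l\|$.

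The matrices $E_l$ may be dense. The definition includes the perturbations $W_l+W_lA$ with $\|A\|\le\delta$ that define feature robustness in [20]. We first convert them into noise on bounded units.

**Definition 2.** A *clipped network* is a layered network with one output unit, in which each unit applies $\mathrm{cl}$ to an affine function of the previous layer. It has *cost* $\Gamma\ge2$ if $\Gamma$ bounds its depth, parameters, fan-in, fan-out and the ratios of consecutive widths. A *$\nu$-noisy evaluation* adds an arbitrary vector of norm at most $\nu\sqrt m$ to the outputs of each layer of $m$ units.

**Proposition 3.** *A clipped network of cost $\Gamma$ is computed by a ReLU network $F$ with two neurons per unit, with the following property. If $\nu=20\Gamma^6\delta\le1$, then for every $\delta$-perturbation $\tilde F$ and every $x\in\mathcal X$, the value $\tilde F(x)$ is within $\nu$ of the output of a $\nu$-noisy evaluation at $x$.*

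## 3 Computing with Faulty Features

Noise of bounded norm can disturb all units slightly and a few units completely. We remove these two effects in turn. The following model retains only the second, apart from a negligible rounding error.

**Definition 4.** A *program* is a straight-line computation that starts from its arguments and from constants in $[-1,1]$, and uses the operations $v+v'$, $-v$, $v/2$ and $\sigma(v)$.

A *circuit* with range $R\geq1$ is layered, with $d$ input gates and one output gate. Each non-input gate applies $\mathrm{cl}_R$ to some values of the previous layer and then runs a program on them. The circuit has *cost* $\Gamma\geq2$ if $\Gamma$ bounds its depth, program lengths, fan-in, fan-out, $\log_2R$ and the ratios of consecutive widths.

A *$(\rho,\varphi)$-run* on $u\in\mathcal X$ assigns real values to the gates so that, in each layer, all but a fraction $\varphi$ of the gates are *sound*. A sound input gate is within $\rho$ of its coordinate of $u$. Any other sound gate is within $\rho$ of what it should compute from the values assigned to its arguments.

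**Proposition 5.** *Consider a circuit of cost $\Gamma$, and let $2^{-\Gamma}\le\rho\le1$. There is a clipped network of cost $\Gamma'=\Gamma^{O(1)}$, in which each circuit layer of width $m$ is replaced by layers of width between $m$ and $\Gamma'm$, with the following property. For $\nu\le1/\Gamma'$, every $\nu$-noisy evaluation at $x\in\mathcal X$ has output within $\rho+\Gamma'\nu$ of $\mathrm{cl}(v)$. Here $v$ is the output of a $(\rho,\Gamma'\nu^2)$-run on some $u\in\mathcal X$ with $\|u-x\|\le\Gamma'\nu\sqrt d$.*

The proof stores a number $z$ as the angles $z,2z,4z,\dots$ modulo one. Small errors in all angles then change $z$ only by an exponentially small amount.

**Proposition 6.** *Fix $\varepsilon\in(0,1]$, and let $f:\mathcal X\to[-1,1]$ be a ReLU network. There are $\Gamma=\lambda^{O(1)}$, $\rho\in[2^{-\Gamma},2^{-\beta-1}]$ and a circuit of cost $\Gamma$ and width at most $\Gamma P^{1+\varepsilon}$ with the following property. For $\varphi\le1/\Gamma$, every $(\rho,\varphi)$-run on $u\in\mathcal X$ has output within $2^{-\beta-1}$ of $f(x')$, for some $x'\in\mathcal X$ that differs from $u$ in at most $\Gamma\varphi d$ coordinates.*

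The circuit encodes its input as a low-degree trigonometric polynomial by repeatedly merging small encoded blocks into larger ones. Faults destroy some small blocks entirely, and one invalid block would contaminate every block into which it is merged. Each block is therefore *purified* first. Its gates test it locally, agree approximately on a scalar $\zeta\in[0,1]$, and multiply it by $\zeta$.

Valid blocks get $\zeta=1$, and blocks far from the code get $\zeta=0$. Intermediate values occur only for blocks close to a codeword $p$. They do no harm, because $\zeta p$ is again a codeword. Thus no discontinuous decision is needed.

## 4 Flat Reparameterizations

The three propositions, together with a correction that restores the function exactly, give our main result.

**Theorem 7.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ such that the following holds. Let $f:\mathcal X\to[-1,1]$ be a ReLU network of size $P$ and depth $L$, with parameters bounded by $2^\beta$. Put $\Lambda=(L+\beta+\log_2P)^C$. Then there is a ReLU network $F$ of size at most $\Lambda P^{1+\varepsilon}$, with depth and parameters at most $\Lambda$, such that*

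1. *$F(x)=f(x)$ for all $x\in\mathcal X$;*
2. *for all $\delta\in[2^{-\beta},1/\Lambda]$, every $\delta$-perturbation $\tilde F$ of $F$ and every $x\in\mathcal X$, there is $x'\in\mathcal X$ with*
$$\|x'-x\|\le\Lambda\delta\sqrt d\qquad\text{and}\qquad|\tilde F(x)-f(x')|\le\Lambda\delta .$$

Smaller radii are covered by increasing $\beta$. The proof uses only that $\|E_l\|\le\lambda^{O(1)}\delta$. It therefore also applies to Euclidean balls of weights [12] and to entrywise relative perturbations of the weights [16].

To express the theorem in terms of risks, let $\ell(\cdot,y)$ be $1$-Lipschitz, and let $\mathcal D$ be any distribution of labeled points, such as an empirical one. Define the *perturbed risk* and the *adversarial risk* by
$$\mathcal S_\delta(F)=\mathbb E_{\mathcal D}\sup_{\tilde F}\ell(\tilde F(x),y),\qquad
\mathcal A_r(f)=\mathbb E_{\mathcal D}\sup_{x'\in\mathcal X,\ \|x'-x\|\le r\sqrt d}\ell(f(x'),y).$$
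The first supremum runs over all $\delta$-perturbations. It lies inside the expectation, so $\mathcal S_\delta$ also bounds the risk under a shared or random perturbation of any layer.

**Corollary 8.** *Suppose that $\|x\|\ge c\sqrt d$ almost surely, with $c>0$. For every network $G$ that equals $f$ on $\mathcal X$, and for $F$ and $\delta$ as in Theorem 7,*
$$\mathcal A_{c\delta}(f)\le\mathcal S_\delta(G),\qquad\qquad\mathcal S_\delta(F)\le\mathcal A_{\Lambda\delta}(f)+\Lambda\delta .$$

The first inequality is (1) with $A=(x'-x)x^\top/\|x\|^2$. The second is Theorem 7.

## 5 Flatness and Generalization

Since $F$ and $f$ have the same risk, any bound that holds for all networks in terms of size, depth and perturbed empirical risk can be applied to $F$. This yields a bound for $f$ in terms of its adversarial empirical risk, however sharp the hidden layers of $f$ are. Conversely, every robust network that overfits yields a flat one that overfits. Because the overhead in size is nearly linear, this transfer can locate sample complexities.

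Let $d$ be even. Draw $y$ uniformly from $\{\pm1\}$ and $u$ uniformly from $[-1,1]^{d/2}$, independently, and set $x=(y,\dots,y,u)\in\mathcal X$. The classes are $\sqrt{2d}$ apart, so labels are locally constant in a strong sense.

Call $F$ *$\delta$-flat on a sample $S$* if $y\tilde F(x)\ge1/2$ for all $(x,y)\in S$ and all $\delta$-perturbations $\tilde F$. Let $\mathcal N(P,K)$ contain the networks of size at most $P$, depth at most $K$ and parameters at most $2^K$.

**Theorem 9.** *Let $\delta^2d\ge16$, and let $S$ consist of $n$ independent draws from this distribution.*

1. *There is an absolute constant $C_0$ such that, if*
$$n\ge C_0\,K(K+\log P)\,\frac{P}{\delta^2d},$$
*then with probability at least $1-3\exp(-n/8)$ every $F\in\mathcal N(P,K)$ that is $\delta$-flat on $S$ satisfies $\Pr[yF(x)\le0]\le\exp(-\delta^2d/16)$.*
2. *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds for large $P$. If $K\ge\log^CP$, $\delta\le\log^{-C}P$, $d\le P^{1-\varepsilon}$ and*
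$$n\le\frac{P^{1-\varepsilon}}{\delta^2d},$$
*then some $F\in\mathcal N(P,K)$ interpolates $S$, is $\delta$-flat on $S$, and satisfies $\Pr[yF(x)\le0]\ge1-1/P$.*

For polylogarithmic $K$, flatness thus divides the parameter count by $\delta^2d$. The first part follows the isoperimetric argument of Bubeck and Sellke [7] and uses only the first layer. The second part rests on Theorem 7. It shows that all other layers together cannot improve the exponent.

## 6 Discussion and Conclusion

Invariance under rescaling settles only part of the reparameterization problem. Once all networks of nearly equal size are admitted, feature robustness of the hidden layers can be supplied to any function that is robust in its input. Input robustness is what remains, and Theorem 9 shows that it has real statistical value.

This is compatible with the observed correlation between relative flatness and generalization [14, 20]. It suggests that any predictive power beyond input robustness comes from the architectures in use, or from the parameterizations that training selects. It remains open whether the loss $\Lambda$ in the radius can be made constant while the size stays nearly linear.

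## Organization of the Appendix

Appendix A discusses related work and the origin of our tools. Appendix B proves Propositions 3, 5 and 6 and Theorems 7 and 9, in this order.

## A Related Work

Earlier negative results on flatness concern the Hessian under rescaling [9], the Hessian trace of particular two-layer networks [25], empirical correlations [1], or a proxy for relative flatness [19]. The implication from flatness to input robustness is studied in [17, 20, 22]. Wei and Ma [23] bound the risk using simultaneous perturbations of all layers. We know of no earlier converse that applies to every network.

Gál and Szegedy [13] introduced Boolean circuits with an adversarial fraction of faults in each layer. They required correctness only on inputs far from the decision boundary, and obtained efficient circuits for symmetric functions. Recent classical and quantum schemes tolerate adversarial faults in every step [2, 6, 28]. They work over discrete alphabets, and our fault rate is below the constant fraction of [28]. Zlokapa et al. [27] simulate Boolean formulas with randomly noisy neurons. Theorem 7 requires a different combination: worst-case perturbations, unencoded real inputs, and an input error proportional to the perturbation.

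Several of our tools are borrowed. Computing on tensor polynomial codes follows Spielman [21]. Storing a number by its doubling orbit is related to chaotic analog codes [8] and grid codes [27]. Lemma 10 uses a regularized Welch–Berlekamp decoder [24] along lines. Lemma 11 is an approximate version of the axis-parallel tests of [4, 11]. Lemma 12 uses approximate agreement in the sense of [10]. The new ingredient is their combination into a continuous purification step, and the encoder built from it.

## B Proofs

### B.1 Proof of Proposition 3

Use $\mathrm{cl}(a)=\sigma(a+1)-\sigma(a-1)-1$, and fold the subtraction into the next layer. The matrices of the clipped network have row and column sums at most $\Gamma^2$ in absolute value, hence norm at most $\Gamma^2$. Thus $\|W_l\|\le2\Gamma^2$.

Let $m_l$ be the widths of the clipped network. We show by induction that the perturbed activations satisfy $\|h_l\|\le7\Gamma^3\sqrt{m_l}$, and that the unit outputs have norm at most $2\sqrt{m_l}$. Both hold for the input.

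In layer $l$, the perturbation adds $\xi=E_lh_{l-1}$ to the preactivations, with $\|\xi\|\le14\Gamma^6\delta\sqrt{m_l}$. This changes the unit outputs by at most $\sqrt2\|\xi\|\le\nu\sqrt{m_l}$, so their norm is at most $2\sqrt{m_l}$. The affine arguments $a$ of the units satisfy $\|a\|\le3\Gamma^3\sqrt{m_l}$. Hence
$$\|h_l\|\le\sqrt2\,(\|a\|+\sqrt{m_l})+\|\xi\|\le7\Gamma^3\sqrt{m_l}.$$
Finally, the last matrix is $(1,-1)$, and its perturbation contributes at most $7\sqrt2\,\Gamma^3\delta\le\nu$. ∎

### B.2 Proof of Proposition 5

We replace each gate by a subnetwork, its *gadget*, with at most $U=\Gamma^{O(1)}$ units. All gadgets are padded to equal depth. A gadget is *quiet* if the noise on each of its units is at most $\mu=c/U$, for a small absolute constant $c$. We first describe the gadgets and analyze the quiet ones. We may assume that $\Gamma$ is an integer.

**Cells.** Let $\mathbb T=\mathbb R/\mathbb Z$, with representative $\langle\theta\rangle\in(-\frac12,\frac12]$ and $|\theta|=|\langle\theta\rangle|$. We write an angle into two units by parameterizing the boundary of $[-1,1]^2$ at constant speed. We read it through a fixed piecewise linear left inverse $\pi$, defined on $\{\frac12\le\|v\|_\infty\le2\}$.

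A continuous piecewise linear map on a compact polyhedron extends to the whole space by triangulation. Every such extension is computed by a ReLU network [3]. On a bounded domain and for outputs in $[-1,1]$, it is therefore computed by a clipped network: rescale, and use $\sigma(a)=\mathrm{cl}(a-1)+1$ for $a\le2$.

We use a fixed finite list of such maps, called *cells*. Each cell includes $\pi$ on its input angles. In a quiet gadget, a cell applied within its domain thus has error $O(\mu)$. Values that must wait are copied, and drift by $O(U\mu)$ in total.

**Words.** Angles $(\theta_0,\dots,\theta_N)$ *hold* $z\in\mathbb R$ with tolerance $\tau$ if $|\theta_s-2^sz|\le\tau$ for all $s$. To *clean* a word of tolerance $0.15$, perform
$$\theta_s\leftarrow\theta_s+\tfrac12\langle\theta_{s+1}-2\theta_s\rangle,\qquad s=N-1,\dots,0,$$
using a cell with domain $|\theta_{s+1}-2\theta_s|\le0.49$. The error $e_s=\langle\theta_s-2^sz\rangle$ becomes $e_{s+1}/2+O(\mu)$. Afterwards the word holds $z+2^{-N}e_N$ with tolerance $O(U\mu)$. We choose $c$ so that this tolerance, including all waiting in this gadget and the next, is at most $10^{-3}$.

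**Operations.** Consider clean words holding numbers of absolute value at most $1/4$. Constants are hardwired. Addition and negation act on each angle. Halving produces $(\langle\theta_0\rangle/2,\theta_0,\dots,\theta_{N-1})$.

For $\sigma$, fix an odd piecewise linear function $\chi:\mathbb T\to[-1,1]$ that is nonnegative on $[0,\frac12]$, zero on $[0,\frac1{32}]$ and one on $[\frac1{16},\frac38]$. Put $g_{N+1}=0$ and
$$g_s=\mathrm{cl}\big(2g_{s+1}+4\chi(\theta_s)\big),\qquad s=N,\dots,0.$$
If $z\ge2^{-N}/8$, some $s$ has $2^sz\in[\frac18,\frac14]$. Then $g_s=1+O(\mu)$. The same holds for all smaller indices, because $\chi$ is nonnegative there. Thus $g=\mathrm{cl}(2g_0)$ equals $1$. Symmetrically, $g=-1$ if $z\le-2^{-N}/8$.

Now apply the following cell to each $(g_0,\theta_s)$. It returns $\theta_s$ if $g=1$, returns $0$ if $g=-1$, and returns $\mathrm{cl}_{0.07(1+g)}\langle\theta_s\rangle$ if $|\theta_s|\le0.14$. These rules agree where they overlap. If $|z|\ge2^{-N}/8$, the result holds $\sigma(z)$. Otherwise all $|\theta_s|\le0.14$, and the result holds $0$ with tolerance $0.15$.

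We clean after every operation. Each operation then has numerical error at most $2^{1-N}$.

**Arbitrary arguments.** A gadget first copies each incoming word through clipped units, obtaining pairs $v_s\in[-2,2]^2$. It then computes
$$\theta_0=\psi_0(v_0),\qquad\theta_{s+1}=2\theta_s+\psi(v_{s+1},\theta_s).$$
Here $\psi_0$ and $\psi$ are continuous and piecewise linear, and are bounded by $1/10$ and $1/100$, respectively. They equal $\langle\pi(v_0)\rangle$ and $\langle\pi(v_{s+1})-2\theta_s\rangle$ whenever these are defined and obey those bounds.

With $j_s=\langle\theta_{s+1}-2\theta_s\rangle$, the result holds
$$z=\langle\theta_0\rangle+\sum_{s<N}2^{-s-1}j_s\tag{3}$$
with tolerance $0.02$, and $|z|\le1/8$. This is true for every incoming word. If the incoming word was clean and held a number of absolute value at most $1/16$, then by induction its angles are reproduced up to $O(\mu)$, so that number is still held. We clean the result.

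**Gates.** Represent a value $v$ by $z=v/Z$, where $Z=2^{2\Gamma+5}$. The gadget clips each argument, using $\mathrm{cl}_r(z)=\sigma(z+r)-\sigma(z-r)-r$ with $r=R/Z$. It then runs the program. Magnitudes and errors at most double in each operation. For $N$ a large multiple of $\Gamma$, all numbers in the program are therefore at most $1/16$, and the final error is at most $\rho/Z$.

An input gadget sets $\theta_0=x_i/16$ and $\theta_{s+1}=2\theta_s$. By (3), it holds some $z$ with $|16z-x_i|=O(\mu_i)$, where $\mu_i$ is the largest noise in the gadget. Put $u_i=\mathrm{cl}(16z)$. Cleaning, clipping and repeated halving produce $u_i/Z$ up to $\rho/Z$. If the gadget is not quiet, put $u_i=x_i$.

The last gadget additionally clips its value to $[-1,1]$, doubles it $\log_2(Z/16)$ times, and outputs $\mathrm{cl}(16\langle\theta_0\rangle)$.

**Counting faults.** The gadgets of a circuit layer of width $m$ receive total squared noise at most $Um\nu^2$. Hence $\|u-x\|^2=O(Ud\nu^2)$, and at most a fraction $U\nu^2/\mu^2$ of each layer is not quiet.

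Assign to each quiet gate the value represented by its output word, and assign zero to the others. A gate is sound if it and all its arguments are quiet. The unsound fraction is thus at most $(1+\Gamma^2)U\nu^2/\mu^2$.

In the last gadget, every unit has noise at most $\nu\sqrt U\le\mu$. Its output conversion therefore has error at most $\rho+O(U^{3/2}\nu)$. ∎

### B.3 Proof of Proposition 6

Implicit constants may depend on $\varepsilon$.

**Available gates.** Consider a computation with $+$, $\times$, $\sigma$ and real constants. Suppose that it has length at most $A$, and that its constants and intermediate values are bounded by $2^A$. A program of length $(A+\log(1/\rho))^{O(1)}$ approximates it within $\rho/2$. Indeed, errors grow by a factor at most $2^{O(A^2)}$, and products reduce to the expansion $y^2=y-\sum_{j\ge1}4^{-j}g^{\circ j}(y)$ on $[0,1]$, where $g$ is the tent map [26].

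After halving the precision of the run, we may therefore use such computations as gates. They include sorting. They also include, to any required accuracy, the inversion of a symmetric matrix $H$ with spectrum in $[2^{-A},2^A]$. For this, truncate
$$H^{-1}=2^{-A}\prod_{j\ge0}\big(I+(I-2^{-A}H)^{2^j}\big).$$

**An arithmetic circuit for $f$.** Let $M\geq1$. On $[-M,M]^d$, the function $f(\mathrm{cl}(z))$ is approximated within $2^{-\beta-3}$ by a layered circuit with gates $a_0+a_1v+a_2v'+a_3vv'$ and fan-out two. Its width is at most some $w=O(P)$ that does not depend on $M$, and we take $w\ge P$. Its depth is $(\lambda+\log M)^{O(1)}$, and its values and constants are at most exponential in such a quantity.

To see this, use binary trees for copying and summation. For $|v|\le A$, replace $\sigma(v)$ by $\frac v2(1+\tau^{\circ j}(v/A))$, where $\tau(y)=(3y-y^3)/2$. The odd map $\tau$ preserves $[0,1]$. It multiplies $y\le\frac12$ by at least $\frac{11}8$, and for $y\ge\frac12$ it multiplies $1-y$ by at most $\frac34$. So $j=O(\log(A/\xi))$ iterations give error $\xi$, using constant width per neuron.

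**The code.** Let $k$ be a power of two in $[\lambda^a,2\lambda^a]$. Let $t\ge1$ be minimal with $k^t\ge w$, and let $q$ be a prime in $[2000tk,4000tk]$. Since $t=O(\lambda)$, a large constant $a$ ensures $4000t\le k^\varepsilon$. Thus
$$q=\lambda^{O(1)},\qquad q^t\le(k^t)^{1+\varepsilon}\le\lambda^{O(1)}P^{1+\varepsilon}.\tag{4}$$

For $2r<q$, let $T_r$ be the real trigonometric polynomials of degree at most $r$ on $\mathbb Z_q$. They can be interpolated at any $2r+1$ points. The Lagrange basis consists of products of $2r$ quotients of sines, each at most $q/2$ in absolute value. With $B_0=q^q$, we obtain
$$\|p\|_\infty\le B_0\max_{j\in J}|p(j)|\qquad\text{for }p\in T_r,\ |J|\ge2r+1.\tag{5}$$

Put $V_{s,r}=T_r^{\otimes s}$, $V_s=V_{s,k}$ and $k'=2k+1$. A *block* is an array $c:\mathbb Z_q^s\to\mathbb R$. It is *$(e,\gamma)$-close* to $p$ if $|c-p|\le e$ outside a fraction $\gamma$ of the points.

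Consider a regular multigraph whose nontrivial normalized eigenvalues are at most $\omega$ in absolute value, and a vertex set of density $\gamma$. Chebyshev's inequality gives
$$\Pr_g\big[\text{its density among the neighbors of }g\text{ differs from }\gamma\text{ by at least }\vartheta\big]\le\omega^2\gamma/\vartheta^2.\tag{6}$$
For each $1\le s\le t$, fix such a graph on $\mathbb Z_q^s$ with $\omega=q^{-3}$ and degree $D=q^{O(1)}$. Powers of constant-degree expanders suffice [15]. Put $\alpha=1/(2Dtq^2)$.

Below, $B$ denotes a quantity $2^{q^{O(1)}}$ that does not depend on $R$ or $\rho$. A *routine* is a subcircuit of cost $\Gamma=(q+\log R+\log(1/\rho))^{O(1)}$. It must have the stated effect whenever at most a fraction $1/\Gamma$ of each of its layers is unsound. We assume $1\le s\le t$, $\rho\le2^{-10}$ and $\sqrt\rho\le e\le1$. Routines may depend on $e$.

**Lemma 10 (correction).** *There is a routine that turns every block $(e,\frac1{100})$-close to some $p\in V_{s,2k}$ with $\|p\|_\infty\le R$ into a block $(Be,\alpha)$-close to $p$.*

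*Proof.* We first decode one line. Let $r=\lfloor q/8\rfloor$ and $\bar p\in T_r$. Suppose that values $y_j\in[-R,R]$, for $j\ne0$, satisfy $|y_j-\bar p(j)|\le e$ outside a set $J$ of size at most $r$. Minimize
$$\Phi(E,Q)=\sum_{j\ne0}\big(Q(j)-y_jE(j)\big)^2+e^2\sum_{j\ne0}E(j)^2$$
over $E\in T_r$ and $Q\in T_{2r}$ with $E(0)=1$, and return $Q(0)$.

By (5), for all data in $[-R,R]$ the form $\Phi$ is positive definite. In orthonormal coordinates its spectrum lies in $[2^{-A},2^A]$, with $A=(q+\log R+|\log e|)^{O(1)}$. The minimizer can therefore be computed in a gate by matrix inversion.

The candidate
$$E(j)=\prod_{i\in J}\frac{\sin^2(\pi(j-i)/q)}{\sin^2(\pi i/q)},\qquad Q=E\bar p$$
has $\Phi\le2qB_0^2e^2$. So the minimizer satisfies $|Q-E\bar p|\le2\sqrt{2q}B_0e$ at all nonzero points outside $J$. There are at least $4r+1$ such points. By (5), $|Q(0)-\bar p(0)|\le B_0^3e$.

Next choose $O(s\log q)$ directions $h\in\{1,\dots,100\}^s$ such that every nonzero $\xi\in\mathbb Z_q^s$ is orthogonal to at most a fraction $1/50$ of them. A random direction is orthogonal to $\xi$ with probability at most $1/100$. Hoeffding's inequality and a union bound therefore provide such a list. The Cayley graph with steps $jh$, $j\ne0$, then has $\omega\le1/50$.

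In one round, the gate at $g$ decodes each line $j\mapsto c(g+jh)$ and takes the median. The restriction of $p$ to such a line has degree at most $200ks\le r$. If less than a fraction $1/24$ of the neighbors of $g$ are inaccurate, then most lines have at most $r$ inaccurate points, and the median is accurate. If the inaccurate fraction is $\gamma\le1/100$, then by (6) this condition fails for at most a fraction $\gamma/2$ of the points.

A round thus turns $(e,\gamma)$ into $(2B_0^3e,\gamma/2+1/\Gamma)$. Apply $\lceil\log_2(1/\alpha)\rceil$ rounds. ∎

The *defect* of an axis-parallel line is the sup-norm distance between the restriction of $c$ to that line and its orthogonal projection onto $T_k$.

**Lemma 11 (testing).**

1. *If $p\in V_s$ satisfies $|p|\le M$ on at least half of the points, then $\|p\|_\infty\le B_0^sM$.*
2. *For any $e>0$, if at most a fraction $q^{-2}$ of the points lie on a line of defect above $e$, then $c$ is $(Be,1/q)$-close to some $p\in V_s$.*

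*Proof.* For the first part, we show by induction that a density above $sk'/q$ suffices. At least $k'$ slices along the last axis have density above $(s-1)k'/q$. Apply the induction hypothesis to them, and then (5).

For the second part, say that a line *fails* if its defect exceeds $e$. Let $\eta(c)$ be the sum, over the axes, of the fractions of failing lines. Put
$$\eta_s=\frac1{8q}\Big(1-\frac1{2t}\Big)^s\ge\frac1{16q}\ge\frac t{q^2}.$$
We show by induction that $\eta(c)\le\eta_s$ implies $(e_s,1/q)$-closeness to $V_s$, where $e_s=(3B_0)^{8tqs}e$. The case $s=0$ is trivial.

By Markov's inequality, at least $q/(2t)\ge k'$ slices along the last axis have $\eta\le\eta_{s-1}$. Interpolate the polynomials of $k'$ such slices to obtain $p\in V_s$. Consider the lines along the last axis that do not fail and are accurate in all these slices. They form a fraction at least $1-\eta_s-k'/q\ge\frac12$. On them, (5) gives $|c-p|\le3B_0e_{s-1}$.

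Define $A_j=\{|c-p|>(3B_0)^je_{s-1}\}$. For some $1\le j\le8tq$, the set $A_j\setminus A_{j+1}$ has density at most $1/(8tq)$. Let $\gamma\le\frac12$ be the density of $A_j$. We bound the variance of its indicator on a line that does not fail.

- If at least $k'$ points of the line lie outside $A_j$, then by (5) the line avoids $A_{j+1}$. The variance is at most the density of $A_j\setminus A_{j+1}$ on the line.
- Otherwise, the variance is at most $k'/q$ times the density of $A_j$ on the line.

By the Efron–Stein inequality, the total variance is at most the sum over the axes of the mean variances on lines. Hence
$$\frac\gamma2\le\gamma(1-\gamma)\le\eta_s+\frac t{8tq}+\frac{tk'}q\gamma\le\frac1{4q}+\frac\gamma4 .$$
Thus $\gamma\le1/q$, which completes the induction. ∎

**Lemma 12 (purification).** *Let $M\ge1$ and $R\ge BM$. There is a routine that turns an arbitrary block $c$ into a block $(BMe,\alpha)$-close to some $p'\in V_s$ with $\|p'\|_\infty\le BM$. If $c$ is $(e,\alpha)$-close to $p\in V_s$ with $\|p\|_\infty\le M$, then one can take $p'=p$.*

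*Proof.* Since gates clip their arguments, we may assume $|c|\le R$. Let $\Delta(g)$ be the largest defect of an axis-parallel line through $g$. The first two layers compute an alarm and a vote,
$$a(g)=\mathrm{cl}\Big(\max\Big\{0,\ \frac{\Delta(g)}{qe}-1,\ \frac{|c(g)|}M-2\Big\}\Big),\qquad
\zeta(g)=\mathrm{cl}\Big(\sigma\big(1-\max_{g'\sim g}a(g')\big)\Big).$$
Neighbors are taken in the fixed graph of degree $D$. We distinguish three cases and define a set $\Theta$ in each.

- **(a)** The block is close to $p$ as in the statement. Its exact alarms vanish outside a fraction $tq\alpha$. At most a fraction $D(tq\alpha+O(1/\Gamma))\le1/q$ of the points see an alarm above $\rho$. Put $\Theta=\{1\}$.
- **(b)** Case (a) does not hold, and more than a fraction $q^{-2}$ of the exact alarms equal one. At least a fraction $q^{-2}/2$ of the computed alarms are then at least $1-\rho$. By (6), all but a fraction $1/q$ of the points see one of them. Put $\Theta=\{0\}$.
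- **(c)** In the remaining case, $|c|\le3M$ outside a fraction $q^{-2}$. Lemma 11 shows that $c$ is $(Be,1/q)$-close to some $p\in V_s$ with $\|p\|_\infty\le BM$. Put $\Theta=[0,1]$.

In each case, all but a fraction $2/q$ of the votes are within $2\rho$ of $\Theta$.

We now run agreement rounds. In each round, every gate takes the mean of the $\lceil D/3\rceil$-th smallest and the $\lceil D/3\rceil$-th largest vote among its neighbors. Suppose that all but a fraction $2/q$ of the votes lie in $[v,v']$, and let $m\in[v,v']$ be a median of all votes.

Apply (6) with $\vartheta=1/10$ to three sets: the votes outside $[v,v']$, those at most $m$, and those at least $m$. For all but a fraction $1/q$ of the gates, the two selected votes lie in $[v,m]$ and $[m,v']$, respectively. So all but a fraction $2/q$ of the new votes lie in
$$\Big[\frac{v+m}2-\rho,\ \frac{m+v'}2+\rho\Big].$$
After $T=\lceil\log_2(1/\rho)\rceil+1$ rounds, this interval has length at most $5\rho$ and lies within $(T+2)\rho$ of $\Theta$. Hence there is a single $\zeta\in\Theta$ that is within $(T+7)\rho\le e$ of all but a fraction $2/q$ of the votes.

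Meanwhile, copy $c$ from layer to layer. Then multiply $\mathrm{cl}_{3M}(c(g))$ by the vote at $g$. Outside a fraction $3/q$, the result is within $5Me$ of $\zeta\,\mathrm{cl}_{3M}(c(g))$. It is therefore $(BMe,\frac1{100})$-close to $p$, to $0$ or to $\zeta p$ in the three cases. Apply Lemma 10. ∎

**Encoding.** Let $[k]=\{0,\dots,k-1\}\subset\mathbb Z_q$. Let $\mathrm{Ext}:\mathbb R^{[k]}\to T_k$ interpolate the given values, together with zeros at $k,\dots,2k$. Choose $t_0\ge1$ minimal with $k^{t_0}\ge d$. Arrange the inputs, padded with zeros, on $[k]^{t_0}$. These positions are the leaves of a $k$-ary tree.

A node at height $s$ receives $k$ blocks on $\mathbb Z_q^{s-1}$ and proceeds as follows.

1. It purifies each block. For $s=1$, it applies $\mathrm{cl}$ to each value instead.
2. It applies $\mathrm{Ext}$ along a new axis, at every point of $\mathbb Z_q^{s-1}$.
3. It corrects the resulting block.

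Call the node *calm* if at most a fraction $\varphi_0$ of each of its layers is unsound. We take $\varphi_0=\Gamma^{-O(1)}$ small enough for all its routines to work. In a calm node, the second step leaves an inaccurate fraction at most $k\alpha+\varphi_0\le1/100$.

By induction on $s$, Lemmas 10 and 12 provide bounds $M_s\le2^{q^{O(1)}}$ and $e_s\le2^{q^{O(1)}}\sqrt\rho$ with two properties. First, whatever its children do, a calm node outputs a block $(e_s,\alpha)$-close to some $p\in V_s$ with $\|p\|_\infty\le M_s$. Second, the slice of $p$ that belongs to a calm child equals the polynomial of that child.

For $\varphi\le\varphi_0$, the root is calm. Its polynomial is within $3\rho$ of $u_i$ at each input position $i$ whose input and leaf gates are sound and whose ancestors are all calm. Nodes of equal height have identical subcircuits and equally many leaves. By Markov's inequality, a given layer has too many unsound gates in at most a fraction $\varphi/\varphi_0$ of these nodes. Summing over the layers, at most $\Gamma^{O(1)}\varphi d$ input positions are exceptional.

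Add the remaining $t-t_0$ axes by applying $\mathrm{Ext}$ to $(c,0,\dots,0)$, with a correction after each. We now have a block close to some $p\in V_t$ with $\|p\|_\infty\le M=2^{q^{O(1)}}$. We say that it *carries* the vector $z=p|_{[k]^t}$.

**Computation.** We simulate the arithmetic circuit for this $M$, using a constant number of blocks at a time. There are two elementary steps.

- Add or multiply two blocks pointwise. One of them may be a hardwired block $\mathrm{Ext}^{\otimes t}a$. This adds or multiplies the carried vectors, and the degree is at most $2k$.
- Along one axis, replace every line by $\mathrm{Ext}$ of its values on $[k]$, possibly permuted. This permutes that coordinate of the carried vector and reduces the degree in that variable to $k$.

Each step leaves an inaccurate fraction at most $q\alpha+O(\varphi)\le1/100$, and we then correct all blocks. After each pointwise step, we apply the second step along every axis. This restores the polynomial $\mathrm{Ext}^{\otimes t}z$, which is bounded by $B_0^t\|z\|_\infty$.

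Identify $[k]^t$ with $\{0,1\}^{r}$, where $r=t\log_2k$. By [5], every permutation of this set is a product of $2r-1$ maps, each of which swaps some of the pairs that differ in one fixed bit. Such a map has the form $z\mapsto az+(1-a)z^{\mathrm{flip}}$ for a $0$–$1$ vector $a$, so it can be implemented.

The wiring between two layers of the arithmetic circuit is a bipartite multigraph of maximum degree two. It splits into two matchings, which extend to permutations $\pi_1,\pi_2$. A layer is therefore the coordinatewise map
$$z\mapsto a_0+a_1(z\circ\pi_1)+a_2(z\circ\pi_2)+a_3(z\circ\pi_1)(z\circ\pi_2),$$
and it can be implemented as well. We place the final result at position $0$.

**Output.** Restrict the block to the slice with last coordinate $0$. The inaccurate fraction is at most $q\alpha+\varphi\le1/100$. If an axis remains, correct and repeat. In the end one value is left. Its inaccurate fraction is less than one, so it is accurate.

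**Choice of parameters.** There are $\lambda^{O(1)}$ elementary steps. All polynomials that occur are bounded by $2^{\lambda^{O(1)}}$, and each step multiplies an error $e\le1$ by at most $2^{\lambda^{O(1)}}$. None of these bounds depends on $R$ or $\rho$.

First choose $R=2^{\lambda^{O(1)}}$ above all required magnitudes. Then choose $\rho=2^{-\lambda^{O(1)}}$ so that all errors, starting from $\sqrt\rho$, stay below $2^{-\beta-3}$, and so that $3\rho(2^\beta P)^L\le2^{-\beta-3}$. The cost and $1/\varphi_0$ are now $\lambda^{O(1)}$, and (4) bounds the width.

Let $z$ be the vector carried after encoding. Put $x'_i=\mathrm{cl}(z_i)$ at the exceptional input positions and $x'_i=u_i$ elsewhere. The function $f$ is $(2^\beta P)^L$-Lipschitz in the sup norm. Hence the output is within $3\cdot2^{-\beta-3}$ of $f(x')$. ∎

### B.4 Proof of Theorem 7

Apply Proposition 5 to the circuit of Proposition 6, and call the resulting clipped network $F_0$. For $\nu\le\lambda^{-O(1)}$, a $\nu$-noisy evaluation at $x$ has output within $2^{-\beta}+\lambda^{O(1)}\nu$ of $f(x')$. With $\varphi=\Gamma'\nu^2$, we have
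$$\|x'-x\|\le\|u-x\|+2\sqrt{\Gamma\varphi d}\le\lambda^{O(1)}\nu\sqrt d .$$
Taking $\nu=0$ gives $|F_0-f|\le2^{-\beta}$ on $\mathcal X$.

To make the function exact, we add an unprotected branch that computes $f$. It computes the scaled activations $h_l/(2^\beta P)^l$ with binary trees, so that all partial sums lie in $[-1,1]$. It then undoes the scaling by factors of at most two. This gives a clipped network of width $O(P)$ and depth $O(\lambda^2)$, with bounded parameters, fan-in and fan-out.

The branch copies $x$ during the encoding phase, where $F_0$ has width at least $d$. It evaluates $f$ during the computation phase, where $F_0$ has width at least $P$. If necessary, we lengthen that phase beforehand by adding identity layers to the arithmetic circuit. Afterwards the branch copies one number. Every width grows by at most a constant factor, so a $\nu$-noisy evaluation of the whole network is $O(\nu)$-noisy on $F_0$.

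Finally, compute
$$v_0=\mathrm{cl}(f-F_0),\qquad v_{j+1}=\mathrm{cl}(2v_j),\qquad F=\mathrm{cl}(F_0+2^{-\beta}v_\beta).$$
Without noise, $v_\beta=2^\beta(f-F_0)$, so $F=f$ on $\mathcal X$. With noise, $|v_\beta|\le1+O(\nu)$ whatever the branch returns. These layers thus add at most $O(2^{-\beta}+\beta\nu)$ to the distance from $f(x')\in[-1,1]$.

The whole network has cost $\lambda^{O(1)}$ and width $\lambda^{O(1)}P^{1+\varepsilon}$. Proposition 3 converts it to a ReLU network, with $\nu=\lambda^{O(1)}\delta$. Since $2^{-\beta}\le\delta$, all claims follow for large $C$. ∎

### B.5 Proof of Theorem 9

**Part 1.** There are $P^{O(P)}$ patterns of layers and nonzero weights. Rounding the parameters to a grid of spacing $2^{-O(K(K+\log P))}$ changes the function on $\mathcal X$ by at most $1/8$. So $\mathcal N(P,K)$ has a uniform $1/8$-cover $\mathcal G$ with $\log|\mathcal G|=O(PK(K+\log P))$.

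Two sets at distance at least $r$ have standard Gaussian measures whose product is at most $\exp(-r^2/4)$ [18]. The same holds for the uniform measure on $[-1,1]^{d/2}$, which is a $1$-Lipschitz image of the Gaussian measure.

With probability at least $1-2\exp(-n/8)$, each label occurs at least $n/4$ times. Condition on such labels. Suppose that a $\delta$-flat network $F$ has error above $\exp(-\delta^2d/16)$, and let $G\in\mathcal G$ approximate it. For some label $y$, the set
$$A=\{u:yG(y,\dots,y,u)\le1/8\}$$
has measure above $\exp(-\delta^2d/16)$.

Since $\|x\|\ge\sqrt{d/2}$, identity (1) shows that every sample with label $y$ has distance at least $\delta\sqrt{d/2}$ from $A$. For fixed $(G,y)$, a single sample does so with probability at most $\exp(-\delta^2d/16)$. For large $C_0$, a union bound gives failure probability at most
$$2|\mathcal G|\exp(-\delta^2dn/64)\le\exp(-\delta^2dn/128)\le\exp(-n/8).$$

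**Part 2.** We apply Theorem 7 to a network of constant depth and size at most $P$, with $\beta=\lceil\log_2P\rceil$. Its factor $\Lambda$ is then at most some $\Lambda_0=\log^{O(1)}P$, and we take $\Lambda_0\ge\log P$. Put $m=\lceil64\Lambda_0^2\delta^2d\rceil$. For large $C$ we have $\delta\le1/(16\Lambda_0)$, and hence $m\le d/2$.

Let $D_i(x)$ be the mean absolute difference between $x$ and the sample $x_i$ on the last $m$ coordinates. Define
$$a(x)=\mathrm{cl}\Big(\sum_{i=1}^n\sigma\big(2-8D_i(x)\big)\Big),\qquad
s(x)=\mathrm{cl}\Big(\frac4d\sum_{j\le d/2}x^{(j)}\Big),\qquad f=|s+2a-1|-1,$$
where $x^{(j)}$ is the $j$-th coordinate. This is a ReLU network with values in $[-1,1]$, constant depth and bounded parameters. Its size is $O(nm+d)=O(\Lambda_0^2P^{1-\varepsilon})\le P$. It equals $s$ where $a=1$, and $-s$ where $a=0$.

If $\|x'-x_i\|\le\Lambda_0\delta\sqrt d$, the Cauchy–Schwarz inequality gives $D_i(x')\le1/8$ and $s(x')=y_i$. Thus $f(x')=y_i$.

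For a fresh point, $\mathbb ED_i\ge1/2$. Hoeffding's inequality gives $\Pr[D_i\le1/4]\le\exp(-m/32)$. So $a(x)=0$ and $f(x)=-y$ with probability at least $1-n\exp(-m/32)\ge1-1/P$.

Let $F$ be given by Theorem 7. Its size is at most $P^{1-\varepsilon^2}\log^{O(1)}P\le P$, so $F\in\mathcal N(P,K)$. It computes $f$, so it interpolates $S$ and has the stated error. Finally, $2^{-\beta}\le4/\sqrt d\le\delta\le1/\Lambda$. Every $\delta$-perturbation therefore satisfies $y_i\tilde F(x_i)\ge1-\Lambda_0\delta\ge1/2$. ∎
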